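# Minimax Theory for Vector Autoregression with Common Response and Predictor Factors under an Arbitrary Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response and predictor spaces of a reduced-rank vector autoregression may intersect. A parameter count suggests that using the intersection can at best halve the squared estimation error. We show that the gain is unbounded, and we determine it for every covariance spectrum. Let $x_1,\dots,x_p$ be the eigenvalues of the covariance matrix of the series, in units of the factor variance. For rank $r$, $d$ common factors and Gaussian innovations of unknown covariance, the minimax squared error of the transition matrix, truncated at one, has order

$$1\wedge \frac1T\sum_{j=1}^p\Big\{d\min(x_j,x_j^{-1})+(r-d)\max(x_j,x_j^{-1})\Big\}.$$

This holds once the sample size $T$ exceeds a multiple of $\sum_j\min(x_j,1)$, and below that order no estimator is consistent. The constants do not depend on the dimension, the rank or the spectrum. An explicit estimator attains the rate without knowing $r$ or $d$. It recovers the intersection even when neither of the two spaces can be estimated. We also find the order of the smallest angle at which $d$ can be selected, and we correct an earlier rate for models with diverging eigenvalues.

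*Keywords*: Common subspace, Diverging eigenvalues, Effective dimension, High-dimensional time series, Minimax rate

## 1 Introduction

Panels of economic and financial time series are large, and their components move together. The first feature calls for dimension reduction. The second spreads the eigenvalues of the covariance matrix over several orders of magnitude. The usual guarantees for high-dimensional autoregression deteriorate as this spread grows (Negahban and Wainwright, 2011; Basu and Michailidis, 2015). This article shows that one form of dimension reduction benefits from it.

Consider the stationary vector autoregressive (VAR) model

$$y_t=Ay_{t-1}+\varepsilon_t,\qquad A=USV^\top,\tag{1.1}$$

where $y_t\in\mathbb R^p$ and $USV^\top$ is a singular value decomposition of rank $r$ (Velu, Reinsel and Wichern, 1986). The columns of $U$ span the response space, and those of $V$ span the predictor space. Wang, Zhang, Li and Tsay (2022), henceforth WZLT, proposed to model the intersection of these spaces. If it has dimension $d$, there are $d$ common factors, $r-d$ response-specific factors and $r-d$ predictor-specific factors. The case $d=r$ is a factor model with white noise errors, of the kind studied by Lam and Yao (2012), Gao and Tsay (2022) and Cubadda and Hecq (2022).

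For a bounded spectrum, WZLT obtained a squared error of order $(2r-d)p/T$. This order is the same for all $d$, so it leaves open how much the common structure is worth. They also treated finitely many diverging eigenvalues, and they turned to sparsity when $p\gg T$.

The first contribution of this article is the minimax rate displayed in the abstract. A pair of specific factors costs $\sum_j\max(x_j,x_j^{-1})$, which is at least $p$. A common factor costs $\sum_j\min(x_j,x_j^{-1})$, which is at most $p$ and may stay bounded as $p$ grows. For a fixed number of pervasive factors, the rate is $1/T$ if $d=r$ and $1\wedge p^2/T$ otherwise. The latter rate contradicts the bound stated in Theorem 6 of WZLT; see Section 5.

The second contribution is an estimator of the common subspace, given in Section 3. It needs a sample size of order $\sum_j\min(x_j,1)$ only, and this order is necessary. No sparsity is used, $p$ may be arbitrarily large, and the noise may have a number of arbitrarily large eigenvalues proportional to $T$.

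The third contribution concerns the selection of $d$. Let $g$ be the sine of the smallest nonzero angle between the two spaces. For fixed $r$ and $T\gtrsim p$, the boundary for selecting $d$ lies at $g^2\asymp T^{-1}\{\sum_j\max(x_j,x_j^{-1})^2\}^{1/2}$. For a bounded spectrum this is $\sqrt p/T$, whereas the analysis of the BIC in WZLT requires $g^2\gg p\log(T)/T$. The theorems are stated in Section 4 and proved in the appendices.

Several other lines of work are related. Weights of the type $\min(x,1/x)$ occur in the variance of sample eigenvectors (Anderson, 1963), in the corresponding lower bounds (Wahl, 2021), and in the efficiency gains of envelope models (Cook, Li and Chiaromonte, 2010). There the target is an invariant subspace of a covariance matrix, which ours need not be. Qiao, Wang, Yao and Zhang (2025) reweight autocovariances to estimate a loading space. Song, Yang and Ma (2026) give minimax rates for a subspace shared by several noisy data matrices. In our problem the two views come from one trajectory, and their noise covariances are inverse to each other. To our knowledge, the consequences of this fact for model (1.1) have not been worked out.

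We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix $L$, the symbols $\sigma_i(L)$, $\mathcal M(L)$ and $L^+$ denote its $i$th singular value, column space and Moore–Penrose inverse. The positive semidefinite order is $\preceq$, and $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$. Unless stated otherwise, $C$, $c$ and the constants in $\asymp$ depend only on the number $M$ introduced below.

## 2 Common Factors under a General Covariance Spectrum

### 2.1 Model and assumptions

We observe $y_0,\dots,y_T$ from the stationary solution of (1.1), with $r\ge1$. The innovations are i.i.d. $N(0,\Sigma)$, and $\Sigma\succ0$ is unknown. Let $\Pi$ be the orthogonal projector onto $\mathcal M(U)\cap\mathcal M(V)$, and let $d$ be its rank. Put

$$G=\operatorname{var}(y_t),\qquad \Gamma=AG,\qquad \gamma=\lambda_{\min}(V^\top GV),\qquad B=\gamma G(G+\gamma I)^{-2}.$$

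We call $\gamma$ the factor variance. The matrix $B$ retains the directions whose variance is comparable to $\gamma$ and damps all others. Fix a constant $M\ge1$.

**Assumption 1.** $\|A^k\|\le Me^{-k/M}$ for all $k\ge1$, $\sigma_r(A)\ge1/M$, and $V^\top GV\preceq M\gamma I$.

**Assumption 2.** $\sigma_r(BU)\ge1/M$ and $\sigma_r(BV)\ge1/M$.

**Assumption 3.** $\sigma_{2r-d}(B[U\ V])\ge1/M$.

Assumption 1 asks for stable, nondegenerate dynamics and, as in WZLT, for predictor factors of comparable variance. Assumption 2 says that each loading vector has a fixed share of its length on eigenvalues comparable to $\gamma$. Assumption 3 separates the specific factors on those eigenvalues. If $G$ has a bounded condition number, Assumption 2 is automatic and Assumption 3 is the angle condition of WZLT. None of the assumptions bounds the condition number of $\Sigma$ or requires an eigengap.

Assumption 1 gives $G\succeq AGA^\top\succeq\gamma M^{-2}UU^\top$, and therefore

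$$\|G^{-1/2}U\|^2\le M^2/\gamma,\qquad \|G^{1/2}V\|^2\le M\gamma.\tag{2.1}$$

**Remark 1.** If $d=r$, Assumptions 2 and 3 follow from Assumption 1 with a larger constant. Indeed, $B^{-1}=G/\gamma+2I+\gamma G^{-1}$. By (2.1), every unit vector $u$ of the common subspace satisfies $u^\top Bu\ge(u^\top B^{-1}u)^{-1}\ge(M^2+M+2)^{-1}$.

### 2.2 Effective dimensions

Let $x_j=\lambda_j(G)/\gamma$, and define

$$N_c=\sum_{j}\min(x_j,x_j^{-1}),\qquad N_0=\sum_j\min(x_j,1),\qquad N_s=\sum_j\max(x_j,x_j^{-1}).$$

Then $N_c\le N_0\le p\le N_s$. Assumption 2 gives $r/M\le\operatorname{tr}B\le N_c$. For selection we also need $N_{\rm sel}=\{\sum_j\max(x_j,x_j^{-1})^2\}^{1/2}$.

These quantities have a simple explanation. Consider the coordinate of a loading vector along the $j$th eigenvector of $G$. A response loading is found by regressing that coordinate of $y_t$ on a lagged factor, with variance about $x_j/T$. A predictor loading is found by regressing a factor on that coordinate of $y_{t-1}$, with variance about $1/(x_jT)$. A common loading can use whichever regression is better, separately for each $j$. Table 1 shows the size of the effect.

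**Table 1.** Orders of the effective dimensions. In the third row, $a>1$ is fixed.

| Eigenvalues of $G$ | $\gamma$ | $N_c$ | $N_0$ | $N_s$ |
|---|---|---|---|---|
| all of order one | $1$ | $p$ | $p$ | $p$ |
| finitely many in $[p^\delta,p]$, the rest of order one | $p^\delta$ | $p^{1-\delta}$ | $p^{1-\delta}$ | $p^{1+\delta}$ |
| $j^{-a}$ | $k^{-a}$ | $k$ | $k$ | $k^a+p^{a+1}k^{-a}$ |
| $2^{-j}$ | $2^{-k}$ | $1$ | $k$ | $2^k+2^{p-k}$ |

Three obstacles stand between this explanation and a theorem. The eigenvectors of $G$ are unknown. The bases of the two spaces must be matched, although neither may be estimable. Finally, a regression on $N_0$ weakly exogenous variables can have a bias of order $N_0/T$ (Mikusheva and Sølvsten, 2023), which may far exceed the target accuracy $(N_c/T)^{1/2}$.

## 3 High-Dimensional Estimation Methods

### 3.1 Initialization and rank selection

Let $n=\lfloor T/7\rfloor$. For $k=1,\dots,4$, let $I_k=\{2(k-1)n,\dots,(2k-1)n-1\}$ and

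$$\hat G_k=\frac1n\sum_{t\in I_k}y_ty_t^\top,\qquad \hat\Gamma_k=\frac1n\sum_{t\in I_k}y_{t+1}y_t^\top.$$

Block $k$ consists of the observations entering these sums. The first block is used for a ridge version of the canonical analysis of Box and Tiao (1977), based on

$$\hat K(s)=(\hat G_1+sI)^{-1/2}\hat\Gamma_1(\hat G_1+sI)^{-1/2},\qquad s>0.$$

The norm of $\hat K(s)$ is nonincreasing in $s$. We use two thresholds: $t_1=1/(2M^3)$, and a small $t_2>0$ that depends only on $M$ and is specified in Appendix A.

Let $\tau$ be the smallest number $2^i$, $i\in\mathbb Z$, with $\|\hat K(\tau)\|<t_1$. It estimates the order of $\gamma$. Let $\hat r$ be the number of singular values of $\hat K(\tau)$ that are at least $t_2$. Multiply the corresponding left and right singular vectors by $(\hat G_1+\tau I)^{-1/2}$ to obtain $\alpha,\beta\in\mathbb R^{p\times\hat r}$.

These weights act as split-sample instruments (Angrist and Krueger, 1995). For $k=2,3,4$, the raw response and predictor loadings are

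$$\tilde U_k=\tau^{-1/2}\hat\Gamma_k\beta,\qquad \tilde V_k=\tau^{1/2}\hat G_k^+\hat\Gamma_k^\top\alpha.$$

### 3.2 Combining the response and predictor loadings

Put $Q=\tau(\hat G_2+\tau I)^{-1}$ and $\bar Q=I-Q$. The matrix $Q$ keeps the directions of low variance, where the response loadings are accurate. The matrix $\bar Q$ keeps those of high variance, where the predictor loadings are accurate. We match the two bases where the filters overlap, and then add the two filtered estimates.

**Algorithm 1.**

1. Form $\Psi=Q\bar Q\,[\tilde U_3\ \ {-\tilde V_2}]$.
2. Let $\hat d$ be the number of eigenvalues of $\Psi^\top\Psi$ below $t_2^2$. Collect the corresponding orthonormal eigenvectors in $\hat J$, with upper and lower halves $\hat J_1,\hat J_2\in\mathbb R^{\hat r\times\hat d}$.
3. Set $\hat F=Q\tilde U_3\hat J_1+\bar Q\tilde V_2\hat J_2$ and $\hat\Pi=\hat F\hat F^+$.
4. Set $\hat U=\hat F\hat J_1^++\tilde U_4(I-\hat J_1\hat J_1^+)$ and $\hat V=\hat F\hat J_2^++\tilde V_4(I-\hat J_2\hat J_2^+)$.
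5. Return $\hat r$, $\hat d$, $\hat\Pi$ and $\hat A=\hat U\hat\Omega^{-1}\hat V^\top$, where $\hat\Omega=\alpha^\top\hat\Gamma_3\beta$.

Products of empty matrices are zero. If a step is undefined, all outputs are set to zero. Apart from the one-dimensional search for $\tau$, the procedure is in closed form.

### 3.3 Common dimension selection at small angles

When Assumption 3 fails, the two spaces have to be compared without a filter. Let $W_k=[\tilde U_k\ \ {-\tilde V_k}]$, and put

$$\hat S=\tfrac12(W_3^\top W_4+W_4^\top W_3),\qquad \hat N=\|\hat G_2/\tau+\tau\hat G_2^{+}\|_F.$$

For a level $t\ge1$, let $\check d$ be the number of eigenvalues of $\hat S$ not exceeding $t\hat N/n$.

## 4 Statistical Convergence and Minimax Optimality

### 4.1 Upper bounds

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $T\ge CN_0$. Then $(\hat r,\hat d)=(r,d)$ with probability at least $1-Ce^{-cT}$, and*

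$$\mathbb E\big[1\wedge\|\hat A-A\|_F^2\big]\le C\,\frac{dN_c+(r-d)N_s}{T}.$$

*If $d\ge1$, then also*

$$\mathbb E\big[1\wedge\|\hat\Pi-\Pi\|_F^2\big]\le C\,\frac{dN_c}{T}.$$

The rank may grow with $p$ and $T$, and no logarithmic factor appears. A noise eigenvalue above $\gamma$ adds one to $N_0$, however large it is. Its contribution to the bound for $\hat\Pi$ decreases as it grows.

### 4.2 Lower bounds

The lower bounds hold for each spectrum separately. Fix $r$, $d$ and positive numbers $\mu_1,\dots,\mu_m$, where $m=p-(2r-d)$. The *profile* is the list consisting of $2r-d$ ones and the $\mu_j$.

Let $\mathcal F$ contain all $(A,\Sigma)$ of rank $r$ and common dimension $d$ that satisfy Assumptions 1–3 and whose ordered $x_j$ are within a factor $M$ of the ordered profile. Every model in Theorem 1 belongs to such a class, because Assumption 3 places at least $2r-d$ of the $x_j$ in $[1/M,M]$. Effective dimensions computed from the profile agree, up to a factor $M$, with those of each member.

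For a matrix-valued parameter $\psi$, let

$$\mathcal R(\psi)=\inf_{\hat\psi}\sup_{\mathcal F}\mathbb E\big[1\wedge\|\hat\psi-\psi\|_F^2\big].$$

From now on, $M$ exceeds a suitable absolute constant.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every profile and every $T\ge1$.*

*(a)* $\mathcal R(A)\ge c\,[1\wedge\{dN_c+(r-d)N_s\}/T]$.

*(b) The common, response and predictor spaces satisfy*

$$\mathcal R(\Pi)\ge c\Big[1\wedge\frac dT\sum_j\min(\mu_j,\mu_j^{-1})\Big],$$

$$\mathcal R(UU^\top)\ge c\Big[1\wedge\frac{r-d}T\sum_{\mu_j>1}\mu_j\Big],\qquad \mathcal R(VV^\top)\ge c\Big[1\wedge\frac{r-d}T\sum_{\mu_j\le1}\mu_j^{-1}\Big].$$

*(c) If $d\ge1$ and $\sum_j\min(\mu_j,1)\ge16T$, then $\mathcal R(A)\ge c$ and $\mathcal R(\Pi)\ge c$.*

**Corollary 1.** *If $d<r$, or if $d=r$ and $T\ge CN_0$, then*

$$\mathcal R(A)\asymp1\wedge\frac{dN_c+(r-d)N_s}{T}.$$

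*If $T\le N_0/32$, then $\mathcal R(A)\asymp1$. If $d\ge1$, $T\ge CN_0$ and $N_c\ge4r$, then $\mathcal R(\Pi)\asymp1\wedge dN_c/T$.*

Two consequences can be read from the last row of Table 1, with $r$ fixed. If $d=r$, the risk falls from order one to order $1/k$ as $T$ passes from a small to a large multiple of $k$. If $0<d<r$ and $p\ge2k$, a sample of size $Ck$ estimates the intersection with squared error $O(1/k)$. Yet neither of the two spaces can be estimated consistently unless $T/2^k\to\infty$.

### 4.3 The boundary for common dimension selection

Let $g$ be the sine of the smallest nonzero canonical angle between $\mathcal M(U)$ and $\mathcal M(V)$, with $g=1$ if $d=r$. In the next theorem the constants may also depend on $r$.

**Theorem 3.** *(a) Suppose that Assumptions 1 and 2 hold, $T\ge Cp$, and $g^2\ge CtN_{\rm sel}/T$. Then $\mathbb P(\check d\ne d)\le C/t+Ce^{-cT}$.*

*(b) Fix $T\ge1$ and a profile with $d\ge1$ and $m\ge1$. Consider the rank-$r$ models that satisfy Assumptions 1 and 2, follow this profile within a factor $M$, and have $g^2\ge c(1\wedge N_{\rm sel}/T)$. For every test of common dimension $d$ against $d-1$ in this class, the two worst-case error probabilities sum to at least $1/2$.*

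Part (b) also explains the filter in Assumption 3. Under the unfiltered condition $g\ge c$, selecting $d$ requires $T\gtrsim N_{\rm sel}$, and $N_{\rm sel}/N_0$ can be arbitrarily large.

## 5 Consequences for Diverging Eigenvalues

Section 5 of WZLT describes a model by four exponents. The singular values of $A$ have order $p^{\delta_s}$. The eigenvalues of $U^\top\Sigma U$ and $V^\top GV$ have orders $p^{\delta_u}$ and $p^{\delta_v}$. The restriction of $\Sigma$ to $\mathcal M(U)^\perp$ has finitely many eigenvalues of order $p^{\delta_u'}$, and the others are bounded. For $T\gtrsim p$ and $\max(\delta_u,\delta_v+2\delta_s)\ge\delta_u'$, their Theorem 6 states a squared error of order $p^{1+\delta_u-\delta_v}/T$ with probability tending to one.

A unit vector $u$ in the common subspace satisfies $\sigma_r(A)^2\gamma\le u^\top Gu\le\lambda_{\max}(V^\top GV)$. Thus a single common factor already forces $\delta_s=0$. We consider $\delta_s=0$ and $\delta_u=\delta_v=\delta$.

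**Corollary 2.** *Fix $r$ and $\delta\in(0,1]$. Let $p\ge4r$ and $\mu_j=p^{-\delta}$ for all $j$. With constants depending on $M$ and $r$,*

$$\mathcal R(A)\asymp\begin{cases}1\wedge p^{1-\delta}/T,&d=r,\\ 1\wedge p^{1+\delta}/T,&d<r.\end{cases}$$

*If $d<r$, every estimator incurs a squared error of at least the latter order, with probability at least $c$, at some model satisfying Assumptions 1–3, 5 and 6 of WZLT with $\delta_s=0$ and $\delta_u=\delta_u'=\delta_v=\delta$.*

For these exponents, the rate stated by WZLT is $p/T$. If $d<r$, no estimator attains it uniformly, as the choice $T=p^{1+\delta}$ shows. Their theorem rests on a restricted strong convexity constant of order $p^{\delta_v}$. However, when a predictor loading moves in a direction of bounded variance, the curvature of the loss is only of order one.

If $d=r$, their rate can be improved by the factor $p^\delta$. By Theorem 1, the improvement persists in the presence of up to order $p^{1-\delta}$ further noise eigenvalues of any size. Their number need not be known, and the factors need not dominate them.

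## 6 Conclusion and Discussion

The value of common response and predictor factors is governed by the covariance spectrum. Response loadings are accurate in directions of low variance, predictor loadings are accurate in directions of high variance, and a common loading inherits both properties. We have turned this observation into matching bounds for estimation, for the required sample size, and for selection.

Some questions remain. The upper bounds concern Gaussian VAR(1) models with factors of comparable variance. Removing the Gaussian assumption would require a substitute for the rotation argument in Lemma A.3. The thresholds of Algorithm 1 use the constant $M$, and their practical calibration is not studied here. When $d=r$, the risk inside the window $N_0/32<T<CN_0$ is not determined in general.

## Appendix A Statistical convergence of Algorithm 1

### A.1 Proof of Theorem 1

The proof has five steps. The first two reduce the problem to independent blocks and fixed weights. The third bounds the filtered errors. The last two treat $\hat\Pi$ and $\hat A$.

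*Step 1.* (Independent blocks and a good event)

Let $A_w=G^{-1/2}AG^{1/2}$ be the transition matrix of $G^{-1/2}y_t$. Since $G\succeq AGA^\top$, we have $\|A_w\|\le1$. Since $A^k=UU^\top A^kVV^\top$, (2.1) gives

$$\|A_w^k\|\le M^{5/2}e^{-k/M},\qquad k\ge1.\tag{A.1}$$

The mutual information between $y_s$ and $y_{s+n}$ equals $-\frac12\log\det(I-A_w^nA_w^{n\top})$, which is at most $Cre^{-cn}$. By the Markov property, the Kullback–Leibler divergence of the joint law of the four blocks from the product of their laws is three times this number. As $r\le n$, Pinsker's inequality bounds the total variation distance by $Ce^{-cn}$. Our losses are bounded by one, so we may take the blocks to be independent at this cost.

Write $H_s=G+sI$. For a small $\rho\le1/4$, let $\mathcal E_k$ be the event

$$\|H_\gamma^{-1/2}(\hat G_k-G)H_\gamma^{-1/2}\|\le\rho,\qquad \|H_\gamma^{-1/2}(\hat\Gamma_k-\Gamma)H_\gamma^{-1/2}\|\le\rho.\tag{A.2}$$

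On $\mathcal E_k$, the same bounds hold with $H_s$ for every $s\ge\gamma$. Apply Lemma A.1(b) with $L=G^{1/2}H_\gamma^{-1/2}$, for which $\|L\|_F^2\le N_0$. It gives $\mathbb P(\mathcal E_k^c)\le2e^{-c\rho^2n}$ when $n\ge C\rho^{-2}N_0$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$.

The constants in the deterministic bounds below do not depend on $\rho$. We choose $t_2$ as half the smaller of the constants $c$ in (A.3) and (A.7), and then choose $\rho$ small in terms of $M$. Since $N_c\ge1/M$, all terms $Ce^{-cT}$ are absorbed by the claimed risk bounds.

*Step 2.* (Scale, rank and weights)

Let $K(s)=H_s^{-1/2}\Gamma H_s^{-1/2}$, a matrix of rank $r$ and norm at most one. We have $\gamma H_\gamma^{-1}\succeq B^2$ and $\gamma^{-1}G^2H_\gamma^{-1}\succeq B^2$. Assumptions 1 and 2 therefore give

$$\sigma_r(K(\gamma))\ge\sigma_r(H_\gamma^{-1/2}U)\,\sigma_r(A)\,\sigma_r(H_\gamma^{-1/2}GV)\ge M^{-3}.$$

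Also, $\|K(s)\|\le s^{-1/2}\|AG^{1/2}\|\le M^{3/2}(\gamma/s)^{1/2}$.

On $\mathcal E_1$ and for $s\ge\gamma$, the matrix $\hat G_1+sI$ lies between $(1-\rho)H_s$ and $(1+\rho)H_s$. Hence corresponding singular values of $\hat K(s)$ and $K(s)$ differ by at most $4\rho$. Monotonicity of $\|\hat K(s)\|$ now gives $\gamma<\tau\le C\gamma$. Since $\sigma_r(K(\tau))\ge(\gamma/\tau)M^{-3}$,

$$\sigma_r(\hat K(\tau))\ge c,\qquad \sigma_{r+1}(\hat K(\tau))\le4\rho.\tag{A.3}$$

Thus $\hat r=r$.

From now on, condition on a value of block 1 in $\mathcal E_1$, and write $H=H_\tau$. Then $\|H^{1/2}\alpha\|\le2$ and $\|H^{1/2}\beta\|\le2$. Define

$$U_*=\tau^{-1/2}\Gamma\beta,\qquad V_*=\tau^{1/2}A^\top\alpha,\qquad \Omega=\alpha^\top\Gamma\beta.$$

The matrix $\alpha^\top\hat\Gamma_1\beta$ is diagonal and contains the $r$ leading singular values of $\hat K(\tau)$. By (A.2) and (A.3), $\sigma_r(\Omega)\ge c$, and also $\sigma_r(\hat\Omega)\ge c$ on $\mathcal E_3$.

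Both $U_*$ and $V_*$ have norm at most $C$. Moreover,

$$\Omega=(\tau^{1/2}\alpha)^\top U_*=V_*^\top(\tau^{-1/2}VV^\top G\beta),$$

and the factors in parentheses have norm at most $C$. Hence $U_*$ and $V_*$ are bases of $\mathcal M(U)$ and $\mathcal M(V)$ with singular values in $[c,C]$. Finally, $\Gamma\beta\Omega^{-1}\alpha^\top$ acts as the identity on $\mathcal M(U)$, so

$$A=U_*\Omega^{-1}V_*^\top.\tag{A.4}$$

Assumption 3 has not been used so far.

*Step 3.* (Filtered errors)

Let $\hat H=\hat G_2+\tau I$. The columns of $\hat\Gamma_2^\top$ lie in $\mathcal M(\hat G_2)$. Therefore, even when $p>n$,

$$\Xi_1:=Q(\tilde U_3-U_*)=\tau^{1/2}\hat H^{-1}(\hat\Gamma_3-\Gamma)\beta,$$

$$\Xi_2:=\bar Q(\tilde V_2-V_*)=\tau^{1/2}\hat H^{-1}(\hat\Gamma_2-A\hat G_2)^\top\alpha.$$

On $\mathcal E$ we have $\|\tau^{1/2}\hat H^{-1}H^{1/2}\|\le2$. Also $\|H^{1/2}A^\top\alpha\|\le C$, because $AGA^\top\preceq G$ and $\|A\|\le M$. Writing $\hat\Gamma_2-A\hat G_2=(\hat\Gamma_2-\Gamma)-A(\hat G_2-G)$ and using (A.2), we obtain

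$$\|\Xi_1\|+\|\Xi_2\|\le C\rho\quad\text{on }\mathcal E.\tag{A.5}$$

Fixed directions obey a much smaller bound. Let $\mathcal E'\supset\mathcal E_2$ be the event that the first inequality of (A.2) holds for $k=2$. It is determined by $\hat G_2$. Since $\tau\asymp\gamma$, Lemma A.2 gives

$$\mathbb E\big[\tau\operatorname{tr}\{\hat H^{-2}(G+\hat G_2)\}1_{\mathcal E'}\big]\le CN_c.$$

For $\Xi_1$, condition on block 2 and apply Lemma A.1(a) to block 3. For $\Xi_2$, apply Lemma A.3(a) and $r\le MN_c$. For every fixed $z\in\mathbb R^r$ with $\|z\|\le1$, this yields

$$\mathbb E\big[(\|\Xi_1z\|^2+\|\Xi_2z\|^2)1_{\mathcal E}\big]\le CN_c/n.\tag{A.6}$$

*Step 4.* (The common subspace)

Let $W=[U_*\ \ {-V_*}]$. Its kernel has dimension $d$. Let $J$ be an orthonormal basis of the kernel, with upper and lower halves $J_1,J_2$. The matrix $J$ depends only on block 1. We have

$$\Psi=Q\bar QW+[\bar Q\Xi_1\ \ {-Q\Xi_2}].$$

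On $\mathcal E$, $\|Q-\tau H^{-1}\|\le2\rho$, so $Q\bar Q$ is within $C\rho$ of $\tau GH^{-2}$. The latter matrix commutes with $B$ and dominates $cB$. Assumption 3, Step 2 and (A.5) give

$$\sigma_{2r-d}(\Psi)\ge c,\qquad \|\Psi J\|\le C\rho.\tag{A.7}$$

Hence $\hat d=d$ on $\mathcal E$, which proves the first claim.

Suppose that $d\ge1$, and put $\eta=\|\Xi_1J_1\|_F+\|\Xi_2J_2\|_F$. By (A.6),

$$\mathbb E[\eta^21_{\mathcal E}]\le CdN_c/n.\tag{A.8}$$

Call a matrix *small* if, on $\mathcal E$, its Frobenius norm is at most $C\eta$ and its operator norm is at most $C\rho$. The matrix $\Psi J$ is small. Since $\Psi^\top\Psi\succeq t_2^2(I-\hat J\hat J^\top)$, so is $(I-\hat J\hat J^\top)J$. The matrix $(I-JJ^\top)\hat J$ has the same singular values and is small as well. In particular, $O=J^\top\hat J$ satisfies $\sigma_d(O)\ge1/2$.

Let $F_*=U_*J_1=V_*J_2$. It is a basis of the common subspace, and $\sigma_d(F_*)\ge c$ because

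$$2\|F_*z\|^2=\|U_*J_1z\|^2+\|V_*J_2z\|^2\ge c\|z\|^2.$$

As $Q+\bar Q=I$, we have the exact identity

$$[Q\tilde U_3\ \ \bar Q\tilde V_2]\,J=F_*+\Xi_1J_1+\Xi_2J_2.$$

The matrix in brackets has norm at most $C$ on $\mathcal E$, and $\hat J-JO$ is small. It follows that

$$\hat F-F_*O,\quad U_*\hat J_1-F_*O,\quad V_*\hat J_2-F_*O\quad\text{are small}.\tag{A.9}$$

Consequently, $\hat F$, $\hat J_1$ and $\hat J_2$ have $d$th singular value at least $c$. Since $(I-\Pi)F_*=0$,

$$\|\hat\Pi-\Pi\|_F=\sqrt2\,\|(I-\Pi)\hat F\hat F^+\|_F\le C\eta.$$

Together with (A.8), this proves the bound for $\hat\Pi$.

*Step 5.* (The transition matrix)

By (A.4) and the bounds of Step 2, on $\mathcal E$,

$$1\wedge\|\hat A-A\|_F\le C\big(\|\hat U-U_*\|_F+\|\hat V-V_*\|_F+\|\hat\Omega-\Omega\|_F\big).$$

If the sum on the right is at most one, this follows by expanding the product, and otherwise it is trivial. Lemma A.1(a) gives $\mathbb E\|\hat\Omega-\Omega\|_F^2\le Cr^2/n$, and

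$$r^2\le MrN_c\le M\{dN_c+(r-d)N_s\}.\tag{A.10}$$

Next,

$$\hat U-U_*=(\hat F-U_*\hat J_1)\hat J_1^++(\tilde U_4-U_*)(I-\hat J_1\hat J_1^+),$$

and $\hat V-V_*$ has the analogous decomposition. The first terms vanish if $d=0$. Otherwise they contribute at most $CdN_c/n$, by (A.8) and (A.9). The second terms vanish if $d=r$, which finishes that case.

Let $d<r$. We may assume that $T$ exceeds a large multiple of $dN_c+(r-d)N_s$, since the claim is otherwise trivial. Then $p\le cn$, and $r^2\le n$ by (A.10). By Lemma A.1(b) with $L=I$, the event $\mathcal D_k=\{G/2\preceq\hat G_k\preceq2G\}$ has probability at least $1-e^{-cn}$. For $k\ge2$, fixed $x\in\mathbb R^p$ and a fixed unit vector $z$, Lemmas A.1(a) and A.3(b) give

$$\mathbb E\{x^\top(\tilde U_k-U_*)z\}^2\le\frac{Cx^\top Gx}{\gamma n},\qquad \mathbb E\big[\{x^\top(\tilde V_k-V_*)z\}^21_{\mathcal D_k}\big]\le\frac{C\gamma\,x^\top G^{-1}x}{n}.\tag{A.11}$$

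On $\mathcal E$, the projectors $I-\hat J_i\hat J_i^+$ have rank $r-d$, and they are independent of block 4. Sum (A.11) over orthonormal bases of their ranges and of $\mathbb R^p$. On $\mathcal E\cap\mathcal D_4$, the second terms then contribute at most

$$C(r-d)\operatorname{tr}(G/\gamma+\gamma G^{-1})/n\le C(r-d)N_s/n.\qquad\blacksquare$$

### A.2 Auxiliary lemmas

In this subsection, $\hat G$ and $\hat\Gamma$ are computed from one block, and (A.1) holds. Put

$$D_0=G^{-1/2}(\hat G-G)G^{-1/2},\qquad D_1=G^{-1/2}(\hat\Gamma-\Gamma)G^{-1/2}.$$

Dimension-free bounds like the first lemma are known from Koltchinskii and Lounici (2017) and Han and Li (2020). We include a short proof of the version needed here.

**Lemma A.1.** *Let $D$ be $D_0$ or $D_1$, and let $L,L_1,L_2$ be deterministic matrices with $p$ rows.*

*(a)* $\mathbb E\|L_1^\top DL_2\|_F^2\le C\|L_1\|_F^2\|L_2\|_F^2/n$.

*(b) Suppose that $\|L\|\le1$ and $\|L\|_F^2\le k$ for an integer $k\ge1$. If $q\ge2$ and $k+q\le n$, then*

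$$(\mathbb E\|L^\top DL\|^q)^{1/q}\le C\sqrt{(k+q)/n}.$$

*Consequently, $\mathbb P(\|L^\top DL\|>\rho)\le e^{-c\rho^2n}$ whenever $\rho\le1$ and $n\ge Ck/\rho^2$.*

*Proof.* For unit vectors $a,b$, the variable $a^\top Db$ is $n^{-1}$ times the centered inner product of two jointly Gaussian vectors in $\mathbb R^n$. By (A.1), their joint covariance matrix has norm at most $C$. Thus $a^\top Db=\zeta^\top Z\zeta-\operatorname{tr}Z$, where $\zeta$ is standard Gaussian, $\|Z\|\le C/n$ and $\|Z\|_F\le C/\sqrt n$. Its variance is at most $C/n$, which gives (a).

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|\zeta^\top Z\zeta-\operatorname{tr}Z|\le C(\|Z\|_F\sqrt u+\|Z\|u)$ with probability at least $1-2e^{-u}$. Let $O,O'$ have at most $k$ orthonormal columns each. A union bound over two $1/4$-nets of size at most $9^k$, followed by integration, gives

$$(\mathbb E\|O^\top DO'\|^q)^{1/q}\le C\sqrt{(k+q)/n}.$$

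Divide the left singular vectors of $L$ into consecutive groups $O_1,O_2,\dots$ of size $k$, the last possibly smaller. Let $s_i$ be the largest singular value in group $i$. Each $s_{i+1}^2$ is at most the average squared singular value in group $i$, so $\sum_is_i^2\le2$. Moreover,

$$\|L^\top DL\|^2\le\sum_{i,j}s_i^2s_j^2\|O_i^\top DO_j\|^2.$$

Minkowski's inequality with exponent $q/2$ gives the moment bound. Markov's inequality with $q=c\rho^2n$ gives the tail bound. ∎

**Lemma A.2.** *Fix $\tau>0$, and put $H=G+\tau I$ and $\hat H=\hat G+\tau I$. Let $\mathcal E'$ be an event on which $\|H^{-1/2}(\hat G-G)H^{-1/2}\|\le1/4$. Then*

$$\mathbb E\big[\tau\operatorname{tr}\{\hat H^{-2}(G+\hat G)\}1_{\mathcal E'}\big]\le C\sum_j\min\{\lambda_j(G)/\tau,\ \tau/\lambda_j(G)\}.$$

*Proof.* Let $P_+$ project onto the eigenvectors of $G$ with eigenvalue above $\tau$. Let $k$ be its rank, and let $P_-=I-P_+$. Since $H\preceq2G$ on the range of $P_+$, on $\mathcal E'$ we have $P_+\hat GP_+\succeq P_+GP_+/2$.

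By interlacing, $\lambda_j(\hat G)\ge\lambda_j(G)/2$ for $j\le k$, and $\sum_{j>k}\lambda_j(\hat G)\le\operatorname{tr}(P_-\hat G)$. Hence

$$\tau\operatorname{tr}(\hat H^{-2}\hat G)\le\sum_{j\le k}\frac{2\tau}{\lambda_j(G)}+\frac{\operatorname{tr}(P_-\hat G)}{\tau}.$$

Furthermore,

$$G\preceq2P_+\hat GP_++P_-GP_-\preceq4\hat G+4P_-\hat GP_-+P_-GP_-.$$

As $\|\tau\hat H^{-2}\|\le1/\tau$, it follows that

$$\tau\operatorname{tr}(\hat H^{-2}G)\le4\tau\operatorname{tr}(\hat H^{-2}\hat G)+\tau^{-1}\operatorname{tr}\{P_-(4\hat G+G)\}.$$

Take expectations and use $\mathbb E\hat G=G$. ∎

The next lemma rules out the bias mentioned in Section 2.2. The reason is that all but $2r+1$ of the whitened regressors are strictly exogenous white noise.

**Lemma A.3.** *Let $n\ge Cr$. Fix $a\in\mathbb R^p$ with $a^\top Ga\le1$, and put $\xi=(\hat\Gamma-A\hat G)^\top a$.*

*(a) For fixed $\tau>0$, $\hat H=\hat G+\tau I$, and any event $\mathcal E'$ determined by $\hat G$,*

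$$\mathbb E[\tau\|\hat H^{-1}\xi\|^21_{\mathcal E'}]\le\frac Cn\Big(r+\mathbb E[\tau\operatorname{tr}(\hat H^{-2}\hat G)1_{\mathcal E'}]\Big).$$

*(b) If $r^2\le n$ and $\mathcal D=\{G/2\preceq\hat G\preceq2G\}$, then for every $x\in\mathbb R^p$,*

$$\mathbb E[(x^\top\hat G^{-1}\xi)^21_{\mathcal D}]\le Cx^\top G^{-1}x/n.$$

*Proof.* Let $X$ be the $p\times n$ matrix of regressors $y_t$, and let $e\in\mathbb R^n$ have entries $a^\top\varepsilon_{t+1}$. These entries are i.i.d. Gaussian with variance at most one, and $\xi=Xe/n$.

Let $O$ be an orthonormal basis of the span of $\mathcal M(A_w)$, $\mathcal M(A_w^\top)$ and $G^{1/2}a$. It has $k\le2r+1$ columns. Let $O_\perp$ complete the basis, and write

$$G^{-1/2}X=OF^\top+O_\perp Z^\top.$$

The whitened innovations have covariance $I-A_wA_w^\top$. Their $O_\perp$-coordinates are therefore standard Gaussian and independent of their $O$-coordinates. The former make up $Z$, and the latter determine $(F,e)$. Thus $Z$ has i.i.d. standard Gaussian entries and is independent of $(F,e)$.

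Let $P$ project $\mathbb R^n$ onto $\mathcal M(F)$, and put $e_\perp=(I-P)e$. Given $(F,e)$, let $R$ be a uniformly random orthogonal matrix fixing $\mathcal M(F)$ pointwise. Replacing $X$ by $XR$ preserves its conditional law and does not change $\hat G$. The vector $Re_\perp$ is uniform on a sphere in a space of dimension at least $n/2$. Averaging over $R$ gives, for any matrix $L$ that is a function of $\hat G$,

$$\mathbb E\|LXe_\perp/n\|^2\le2n^{-2}\,\mathbb E\big[\|e\|^2\operatorname{tr}(L\hat GL^\top)\big].\tag{A.12}$$

To treat $Pe$, put $b=F^\top e/n$ and $\Delta=F^\top F/n-I=O^\top D_0O$. Orthogonality of martingale differences gives $\mathbb E[bb^\top]\preceq I/n$. Also $b=O^\top(D_1-A_wD_0)^\top G^{1/2}a$, so $\|b\|\le\|O^\top D_1O\|+\|\Delta\|$. Lemma A.1(b) yields

$$\mathbb E\|b\|^4+\mathbb E\|\Delta\|^4\le Cr^2/n^2,\qquad \mathbb P(\|\Delta\|>1/2)\le e^{-cn}.\tag{A.13}$$

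(a) If $\|\Delta\|\le1/2$, then $\|Pe\|^2\le2n\|b\|^2$. Otherwise we use $\|Pe\|\le\|e\|$. By (A.13) and the Cauchy–Schwarz inequality, $\mathbb E\|Pe\|^2\le Cr$. Since $\|\tau^{1/2}\hat H^{-1}X\|\le\sqrt n/2$, the contribution of $Pe$ is at most $Cr/n$.

For $e_\perp$, use (A.12) with $L=\tau^{1/2}\hat H^{-1}1_{\mathcal E'}$. The event $\|e\|^2\le2n$ gives the trace term in the claim. Its complement contributes at most $Ce^{-cn}$, because $\operatorname{tr}(L\hat GL^\top)\le n$.

(b) On $\mathcal D$, we have $I+\Delta\succeq I/2$ and $Pe=F\hat b$, where $\hat b=(I+\Delta)^{-1}b$. Since $F=X^\top G^{-1/2}O$,

$$\hat G^{-1}XPe/n=G^{-1/2}O\hat b,\qquad \|\hat b-b\|\le2\|\Delta\|\|b\|.$$

By $\mathbb E[bb^\top]\preceq I/n$ and (A.13), the contribution of $Pe$ is at most $Cx^\top G^{-1}x\,(1/n+r^2/n^2)$. For $e_\perp$, use (A.12) with $L=x^\top\hat G^{-1}1_{\mathcal D}$, for which $L\hat GL^\top\le2x^\top G^{-1}x$. ∎

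## Appendix B Minimax lower bounds

### B.1 Proof of Theorem 2

All constants in this proof are absolute. The first four steps prove (a) and (b), and the last proves (c).

*Step 1.* (Five families of models)

Divide the first $2r-d$ coordinates into sets $\mathcal I_c,\mathcal I_r,\mathcal I_p$ of sizes $d,r-d,r-d$. Let $E_c,E_r,E_p$ be the matrices of the corresponding coordinate vectors. Attach the numbers $\mu_j$ to the remaining coordinates, and split these into $\mathcal J_-=\{j:\mu_j\le1\}$ and $\mathcal J_+=\{j:\mu_j>1\}$. Put

$$U_0=[E_c\ E_r],\quad V_0=[E_c\ E_p],\quad A_0=\tfrac12U_0V_0^\top,\quad \Lambda=\operatorname{diag}(1,\dots,1,\sqrt{\mu_1},\dots,\sqrt{\mu_m}).$$

The base model is $(A_0,\Lambda^2)$.

In families 1–4, $\Theta$ is a $p\times p$ matrix supported on rows $\mathcal J$ and columns $\mathcal I$. The model is

$$A_\Theta=(I+\Theta)A_0(I+\Theta)^\top,\qquad \Sigma_\Theta=R_\Theta R_\Theta^\top,$$

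with the following choices.

| Family | $\mathcal I$ | $\mathcal J$ | $v_j$ | $R_\Theta$ |
|---|---|---|---|---|
| 1 | $\mathcal I_c$ | $\mathcal J_-$ | $\mu_j$ | $(I+\Theta)\Lambda$ |
| 2 | $\mathcal I_c$ | $\mathcal J_+$ | $1/\mu_j$ | $(I-\Theta^\top)\Lambda$ |
| 3 | $\mathcal I_r$ | $\mathcal J_+$ | $\mu_j$ | $\Lambda$ |
| 4 | $\mathcal I_p$ | $\mathcal J_-$ | $1/\mu_j$ | $\Lambda$ |

In family 5, $\Theta$ is a full $r\times r$ matrix, $A_\Theta=U_0(I/2+\Theta)V_0^\top$, $R_\Theta=\Lambda$ and $v_j=1$.

In each nonempty family, let $v$ be the sum of $v_j$ over all positions $(j,i)$ in the support. For a small constant $c_0$, let

$$\Theta_{ji}=\pm c_0\sqrt{v_j/(T\vee v)},$$

with all sign patterns allowed. Then $\|\Theta\|_F^2=c_0^2(1\wedge v/T)$. Every model has rank $r$ and common dimension $d$.

Let $\Theta'=\Theta+\Delta$ be another member of the same family, and write $R=R_\Theta$. In families 1–4 we have

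$$\Theta\Theta'=A_0\Theta=\Theta^\top A_0=0,\qquad \Theta\Lambda=\Theta,\qquad \Lambda A_0=A_0\Lambda=A_0.$$

In addition, $A_0\Theta^\top=0$ in family 3 and $\Theta A_0=0$ in family 4. Direct multiplication gives the following table.

| Family | $R^{-1}R_{\Theta'}$ | $R^{-1}A_{\Theta'}R$ |
|---|---|---|
| 1 | $I+\Lambda^{-1}\Delta$ | $(I+\Lambda^{-1}\Delta)A_0\{I+\Theta'^\top(\Lambda+\Theta)\}$ |
| 2 | $I-\Delta^\top\Lambda$ | $\{I+(\Lambda^{-1}+\Theta^\top)\Theta'\}A_0(I+\Delta^\top\Lambda)$ |
| 3 | $I$ | $(I+\Lambda^{-1}\Theta')A_0$ |
| 4 | $I$ | $A_0(I+\Theta'^\top\Lambda)$ |
| 5 | $I$ | $A_{\Theta'}$ |

*Step 2.* (Membership in $\mathcal F$)

The entries of $\Lambda$ are at most one on $\mathcal J_-$, and those of $\Lambda^{-1}$ are at most one on $\mathcal J_+$. Taking $\Delta=0$ in the table shows that $\bar A=R^{-1}A_\Theta R$ is within $Cc_0$ of $A_0$ in operator norm. The same is true of $A_\Theta$, so its nonzero singular values lie in $[1/4,3/4]$.

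We have $G=R\bar GR^\top$, where $\bar G=\sum_{k\ge0}\bar A^k\bar A^{k\top}$. The matrix $\bar G$ is within $Cc_0$ of its base value $\bar G_0$, which is diagonal with entries in $[1,4/3]$. Let $G_0=\Lambda\bar G_0\Lambda$, and write $R=Z\Lambda$, where $\|Z-I\|\le c_0$. For every $s\ge0$,

$$(1-Cc_0)(G_0+sI)\preceq Z^{-1}(G+sI)Z^{-\top}\preceq(1+Cc_0)(G_0+sI).\tag{B.1}$$

The predictor space has the basis $V_\Theta=(I+\Theta)V_0$, or $V_\Theta=V_0$ in family 5. In every family, $\|R^\top V_\Theta-V_0\|\le Cc_0$. Indeed, the difference is zero in families 2, 3 and 5, and in families 1 and 4 it involves only entries of $\Lambda$ that are at most one. Thus the eigenvalues of $V^\top GV$ lie in $[1/2,2]$, and Assumption 1 holds.

With $s=0$, (B.1) shows that the $x_j$ follow the profile within an absolute factor. With $s=\gamma$, it shows that $\gamma(G+\gamma I)^{-1}$ is within $Cc_0$ of $\gamma(G_0+\gamma I)^{-1}$. Hence $B$ is within $Cc_0$ of a diagonal matrix whose first $2r-d$ entries are at least $1/6$. The response and predictor spaces have orthonormal bases within $Cc_0$ of $U_0$ and $V_0$. Assumptions 2 and 3 follow.

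*Step 3.* (Separation)

In each family, one block of $A_\Theta$ contains the entries of $\Theta/2$, or of $I/2+\Theta$. Therefore $\|A_\Theta-A_{\Theta'}\|_F\ge\|\Theta-\Theta'\|_F/2$.

For the projectors, take $E=E_c$ in families 1 and 2, $E=U_0$ in family 3, and $E=V_0$ in family 4. The projector $P_\Theta$ onto $\mathcal M((I+\Theta)E)$ is then $\Pi$, $UU^\top$ or $VV^\top$, respectively. The columns of $(I-\Theta')P_{\Theta'}$ lie in $\mathcal M(E)$. Hence the rows indexed by $\mathcal J$ of

$$(I-\Theta')(P_\Theta-P_{\Theta'})(I+\Theta)E$$

equal those of $(\Theta-\Theta')E$. This gives $\|P_\Theta-P_{\Theta'}\|_F\ge\|\Theta-\Theta'\|_F/2$.

*Step 4.* (Assouad's lemma)

Suppose that $\Theta$ and $\Theta'$ differ in one sign, in row $j$. The second table gives

$$\|R^{-1}R_{\Theta'}-I\|_F+\|R^{-1}(A_{\Theta'}-A_\Theta)R\|_F\le C\|\Delta\|_F/\sqrt{v_j}\le Cc_0/\sqrt T.$$

By Lemma B.1 and Pinsker's inequality, the two laws are within total variation distance $1/2$ for small $c_0$. Assouad's lemma (Tsybakov, 2009, Section 2.7) then says that, under uniformly random signs, any estimator of any one sign is wrong with probability at least $1/4$.

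Given an estimator $\hat\psi$ of $A$ or of the relevant projector, let $\hat\Theta$ index the member of the family nearest to it. Then $\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\|\Theta\|_F^2$. By Step 3 and the bound $\|\hat\Theta-\Theta\|_F\le2c_0$,

$$\|\hat\Theta-\Theta\|_F^2\le16\,(1\wedge\|\hat\psi-\psi\|_F^2).\tag{B.2}$$

Thus $\mathcal R(\psi)\ge c(1\wedge v/T)$ for each family.

Families 1–4 give (b). The five values of $v$ sum to

$$d\sum_j\min(\mu_j,\mu_j^{-1})+(r-d)\sum_j\max(\mu_j,\mu_j^{-1})+r^2\ge\tfrac12\{dN_c+(r-d)N_s\}.$$

Choosing the largest of them gives (a).

*Step 5.* (The sample size barrier)

Start from the base model. Apply a uniformly random orthogonal matrix to one common coordinate together with the last $m$ coordinates. All resulting models belong to $\mathcal F$. On these $m+1$ coordinates, $\Pi=uu^\top$ and $A=uu^\top/2$ for a uniformly random unit vector $u$. The other coordinates carry no information about $u$.

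Let $P$ project onto the span of the $T+1$ observed vectors in $\mathbb R^{m+1}$. Before rotation, the rows of the data matrix are $f^\top$ and $\sqrt{\mu_j}\,z_j^\top$. Here the $z_j$ are independent standard Gaussian vectors, and $f$ is an independent centered Gaussian vector with covariance at most $4I$. Put $\Phi=\sum_j\mu_jz_jz_j^\top$ and $\varphi(x)=x/(1+x)$. The Sherman–Morrison formula gives

$$\|Pu\|^2=\varphi(f^\top\Phi^{-1}f),\qquad T+1=\sum_j\varphi(\mu_jz_j^\top\Phi_{-j}^{-1}z_j),$$

where $\Phi_{-j}$ omits the $j$th term.

Take expectations in the second identity, and replace $z_j$ by an independent copy $z$. Since $\Phi_{-j}\preceq\Phi$ and $\varphi(\mu x)\ge\min(\mu,1)\varphi(x)$,

$$T+1\ge\mathbb E\varphi(z^\top\Phi^{-1}z)\sum_j\min(\mu_j,1).$$

Given $\Phi$, the variable $f^\top\Phi^{-1}f$ is stochastically at most $4z^\top\Phi^{-1}z$. Therefore $\mathbb E\|Pu\|^2\le4(T+1)/(16T)\le1/2$.

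The posterior of $u$ is invariant under all orthogonal maps that fix the observed vectors. Hence

$$\mathbb E[uu^\top\mid\text{data}]=\mathbb E[Puu^\top P\mid\text{data}]+a(I-P),\qquad 0\le a\le\frac1{m-T}.$$

The expected squared Frobenius norm of this matrix is at most $1/2+1/(m-T)\le1/2+1/15$. The Bayes risk for $uu^\top$ under squared loss thus exceeds $1/3$.

Projecting an estimator onto the Frobenius unit ball does not increase its squared error and makes that error at most four. Truncating the loss at one therefore costs at most a factor four. This proves (c). ∎

### B.2 Proofs of Corollaries 1 and 2

For Corollary 1, combine Theorems 1 and 2. If $d<r$ and $T<CN_0$, the upper bound is trivial because $N_s\ge N_0$. If $T\le N_0/32$ and $d=0$, Theorem 2(a) gives a constant lower bound. If $T\le N_0/32$ and $d\ge1$, then either Theorem 2(c) applies, or $N_c\ge2r-d\ge16T$ and Theorem 2(a) applies. Finally, $N_c\ge4r$ implies $\sum_j\min(\mu_j,\mu_j^{-1})\ge N_c/2$.

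In Corollary 2, $N_c=N_0\asymp p^{1-\delta}$ and $N_s\asymp p^{1+\delta}$. The rates follow from Theorems 1 and 2(a), the upper bound being trivial when $T<CN_0$.

For the last claim, take family 4 and multiply $\Sigma$ by $p^\delta$. Then $U^\top\Sigma U=p^\delta I$, and $V^\top GV$ has eigenvalues of order $p^\delta$. On $\mathcal M(U)^\perp$, the matrix $\Sigma$ has $r-d$ eigenvalues $p^\delta$ and all others equal to one. The innovations are Gaussian, the nonzero singular values of $A$ lie in $[1/4,3/4]$, and the two specific spaces are orthogonal. The listed assumptions of WZLT therefore hold.

The variable $\|\hat\Theta-\Theta\|_F^2/\|\Theta\|_F^2$ is at most four and has mean at least one. It exceeds $1/2$ with probability at least $1/7$, and (B.2) completes the proof. ∎

### B.3 Auxiliary lemma

**Lemma B.1.** *Consider the models $(A,RR^\top)$ and $(A',R'R'^\top)$. Suppose that $\|R^{-1}AR\|\le3/4$ and*

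$$h:=\|R^{-1}R'-I\|_F+\|R^{-1}(A'-A)R\|_F\le1/20.$$

*Then the Kullback–Leibler divergence between their stationary laws of $(y_0,\dots,y_T)$ is at most $CTh^2$, for an absolute constant $C$.*

*Proof.* After multiplying the data by $R^{-1}$, we may assume $R=I$. Then $\|A'\|\le4/5$, and $\Sigma'=R'R'^\top$ satisfies $\|\Sigma'-I\|_F\le3h$. The spectra of $\Sigma'$, $G$ and $G'$ lie in a fixed compact subset of $(0,\infty)$. The Lyapunov equations give

$$G'-G=\sum_{k\ge0}A'^k\big(\Sigma'-I+A'GA'^\top-AGA^\top\big)(A'^k)^\top,$$

so $\|G'-G\|_F\le Ch$.

On such a spectral range, the divergence between centered Gaussian laws is at most a constant times the squared Frobenius distance of their covariances. Thus $y_0$ contributes at most $Ch^2$. Each transition contributes at most $C\|\Sigma'-I\|_F^2+C\|A'-A\|_F^2\le Ch^2$. The chain rule finishes the proof. ∎

## Appendix C Selection of the common dimension

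### C.1 Proof of Theorem 3(a)

Steps 1 and 2 of Appendix A.1 apply, since $N_0\le p$ and they do not use Assumption 3. Take the blocks to be independent, and condition on block 1 in $\mathcal E_1$. The event $\mathcal D=\mathcal D_2\cap\mathcal D_3\cap\mathcal D_4$ has probability at least $1-3e^{-cn}$, and on it $\hat N\asymp N_{\rm sel}$.

The eigenvalues of $[U\ V]^\top[U\ V]$ are $1\pm\cos\theta_i$, where the $\theta_i$ are the canonical angles. Hence, for $W=[U_*\ \ {-V_*}]$, the matrix $W^\top W$ has $d$ zero eigenvalues, and all others are at least $cg^2$.

Write $W_k=W+Z_k$, let $P_W$ project onto $\mathcal M(W)$, and put

$$\zeta=\|P_WZ_3\|_F^2+\|P_WZ_4\|_F^2+\|Z_3^\top Z_4\|_F.$$

Expanding $\hat S$ and applying $ab\le(a^2+b^2)/2$ to the cross terms gives

$$\tfrac12W^\top W-\zeta I\preceq\hat S\preceq\tfrac32W^\top W+\zeta I.\tag{C.1}$$

Let $L=G/\gamma+\gamma G^{-1}$, so that $\|L\|\le\|L\|_F\le2N_{\rm sel}$. We may assume $r^2\le n$, so (A.11) holds. Each column $z$ of $Z_k$ therefore satisfies $\mathbb E[zz^\top1_{\mathcal D_k}]\preceq CL/n$. Using $\operatorname{rank}P_W\le2r$ and the independence of blocks 3 and 4,

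$$\mathbb E[\|P_WZ_k\|_F^21_{\mathcal D}]\le C\|L\|/n,\qquad \mathbb E[\|Z_3^\top Z_4\|_F^21_{\mathcal D}]\le C\operatorname{tr}(L^2)/n^2.$$

Thus $\mathbb E[\zeta1_{\mathcal D}]\le CN_{\rm sel}/n$. By Markov's inequality, $\zeta\le t\hat N/n$ on $\mathcal D$, outside an event of probability $C/t$.

On the remaining event, (C.1) shows that $d$ eigenvalues of $\hat S$ are at most $t\hat N/n$. All others are at least $cg^2-t\hat N/n$, which exceeds $t\hat N/n$ under the assumed bound on $g$. ∎

### C.2 Proof of Theorem 3(b)

We use Ingster's mixture method. The weights are those of heteroscedastic signal detection (Laurent, Loubes and Marteau, 2012). The variance compensation in the second case follows Verzelen and Villers (2010).

The null model is the base model of Appendix B. Let $e_1$ be one of its common coordinate vectors, and put $w_j=\max(\mu_j,\mu_j^{-1})$. Choose $\mathcal J\in\{\mathcal J_-,\mathcal J_+\}$ with the larger value of $N=(\sum_{j\in\mathcal J}w_j^2)^{1/2}$. Since $m\ge1$, we have $N_{\rm sel}^2\le(2r+2)N^2$. For $j\in\mathcal J$, draw independent uniform signs and set

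$$\theta_j=\pm\frac{c_0w_j}{\sqrt{N(T\vee N)}},\qquad b_j=\frac{\theta_j}{2\sqrt{w_j}}.$$

All other entries of $\theta$ and $b$ are zero. Then

$$\|\theta\|^2=c_0^2(1\wedge N/T),\qquad \|b\|\le c_0/2,\qquad \sum_jb_j^4\le c_0^4/T^2.\tag{C.2}$$

The alternatives are

$$(A,\Sigma)=\begin{cases}(A_0+\tfrac12\theta e_1^\top,\ \Lambda^2),&\mathcal J=\mathcal J_+,\\[2pt] (A_0+\tfrac12e_1\theta^\top,\ \Lambda^2-\|b\|^2e_1e_1^\top),&\mathcal J=\mathcal J_-.\end{cases}$$

They have rank $r$, common dimension $d-1$, and $g^2=\|\theta\|^2/(1+\|\theta\|^2)$. With $R=\Sigma^{1/2}$, we have $\|R^{-1}AR-A_0\|\le Cc_0$ and $\|R\Lambda^{-1}-I\|\le c_0$, and the predictor space moves only along coordinates in $\mathcal J_-$. The argument of Step 2 in Appendix B.1 therefore verifies Assumptions 1 and 2 and the profile condition.

It remains to show that the mixture of the alternatives is within total variation distance $1/2$ of the null.

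*Case $\mathcal J=\mathcal J_+$.* Reveal $y_{1,-1}$ as well, and condition on the first $2r-d$ coordinate paths, whose law does not depend on $\theta$. Let $f=(y_{1,-1},\dots,y_{1,T-1})^\top$. The standardized paths $(y_{jt}/\sqrt{\mu_j})_{0\le t\le T}$ are conditionally independent with laws $N(b_jf,I)$. Hence the conditional chi-squared divergence satisfies

$$1+\chi^2=\prod_j\cosh(b_j^2\|f\|^2)\le\exp(c_0^4\|f\|^4/T^2).$$

As $\mathbb E\|f\|^2\le3T$, we have $\|f\|^2\le30T$ with probability at least $9/10$. For small $c_0$, the total variation distance is at most $1/2$.

*Case $\mathcal J=\mathcal J_-$.* Put $z_t=(y_{jt}/\sqrt{\mu_j})_{j\in\mathcal J}$ and $\eta_t=y_{1t}-y_{1,t-1}/2$. The pairs $(z_{t-1},\eta_t)$, $1\le t\le T$, are i.i.d. Gaussian with standard marginals and cross-covariance $b$. The remaining data are $y_{1,0}$, $z_T$ and the other coordinate paths. They are independent of these pairs and have their null law.

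For one pair, let $D_b$ be its covariance matrix minus the identity. The inner product of two likelihood ratios under the null is the Gaussian integral

$$\det(I-D_bD_{b'})^{-1/2}=(1-b^\top b')^{-1}.$$

For independent draws $b,b'$, it follows that

$$1+\chi^2=\mathbb E(1-b^\top b')^{-T}\le\mathbb E\exp(2T|b^\top b'|).$$

By (C.2), $Tb^\top b'$ is a Rademacher sum with variance at most $c_0^4$. The right side therefore tends to one as $c_0\to0$, uniformly in the profile and in $T$. For small $c_0$, the total variation distance is again at most $1/2$. ∎
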